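# Treatment Order Search: The Complexity of Sequential Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a plan can be evaluated with the g-formula in a causal graph with hidden variables depends on the order in which its treatments are listed. Pearl and Robins (1995) gave a polynomial-time test for one order and left open whether the orders can be searched efficiently. We show that they cannot, unless P = NP. Deciding whether some order passes their test is NP-complete, even if the effect is identifiable and no district has more than three nodes. With districts of at most two nodes, the problem takes linear time. A better criterion would not help: we characterize the valid g-formulas for every order and every choice of covariates, and show that deciding whether one exists is also NP-complete. We then solve the search problem in time $2^k\,\mathrm{poly}(n)$ for $k$ treatments and $n$ nodes. We also solve it in time $2^{O(q\log q)}\,\mathrm{poly}(n)$, where $q$ counts certain confounded causes of the treatments. Under the exponential time hypothesis, both exponents are optimal up to a constant factor.

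## 1 Introduction

Estimating the effect of a plan that sets several treatments from observational data commonly relies on the g-formula (Robins, 1986). This formula adjusts for one set of covariates before each treatment, and standard regression, weighting, and doubly robust estimators are built on it (Bang and Robins, 2005). If some variables are hidden, we need the causal graph to tell us whether suitable covariates exist. For ordinary adjustment, where all covariates precede all treatments, this question is settled. There is a complete criterion (Shpitser et al., 2010; Perković et al., 2018), and a valid set can be found in linear time (van der Zander et al., 2019).

For sequential adjustment, Pearl and Robins (1995) introduced the sequential back-door criterion and called the plans that satisfy it G-identifiable. Given an order of the treatments, they decide in polynomial time whether some covariates meet the criterion. The graph, however, orders the treatments only partially, and the criterion may hold for one compatible order and fail for another. They left open whether the orders can be searched efficiently (see also Pearl, 2000, Section 4.4).

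Later work has taken two routes. The first keeps the order fixed. It includes constructions of covariate sequences (Dawid and Didelez, 2010), comparisons of their efficiency (Rotnitzky and Smucler, 2020), and a complete criterion for treatments in a given topological order (Jung et al., 2024). Methods that check a proposed formula (Freni et al., 2026) also start after the order has been chosen.

The second route gives up on the g-formula. The ID algorithm needs no search over orders and decides in polynomial time whether any identifying formula exists (Tian and Pearl, 2002; Shpitser and Pearl, 2006). Its output need not be a g-formula, so it does not tell us whether the standard estimators apply. To our knowledge, the only available method for that question has been to try up to $k!$ orders.

**Contribution.** We settle the question of Pearl and Robins by showing that G-identifiability is NP-complete (Theorem 10). To show that the hardness belongs to the g-formula itself, we give a sound and complete criterion that restricts neither the order nor the covariates (Theorem 5). We then locate the source of the hardness in covariates that we call bridges. Without bridges, the search takes linear time (Corollary 14), which yields a sharp threshold between districts of two and three nodes. Finally, we give algorithms for few treatments and for few bridges, each with a matching conditional lower bound (Section 5).

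## 2 Preliminaries

We summarize the main terms here and collect standard facts in Appendix A.

**Graphs.** Let $\mathcal G$ be an acyclic directed mixed graph with node set $\mathbf V$, $n$ nodes, and $m$ edges. Bidirected edges represent hidden confounding. The ancestors $\mathrm{An}(\mathbf A)$ and descendants $\mathrm{De}(\mathbf A)$ include $\mathbf A$ and refer to $\mathcal G$ unless stated otherwise. A *district* is a connected component with respect to the bidirected edges. We write $\mathcal G[\mathbf A]$ for the subgraph induced by $\mathbf A$. We fix a set $\mathbf X$ of $k$ treatments and an outcome $Y\notin\mathbf X$ that has no children. All other nodes are covariates.

**Causal models.** A model for $\mathcal G$ consists of equations $V=h_V(\mathrm{Pa}(V),\varepsilon_V)$. The errors of two disjoint node sets are independent whenever no bidirected edge joins the sets. We consider finite-state models with positive observational probabilities and linear Gaussian models with nonsingular covariance. Let $f$ be the observational density. Let $Y^{\mathbf x}$ be the value of $Y$ when the treatment equations are replaced by $\mathbf X=\mathbf x$, and let $f(y\mid\mathrm{do}(\mathbf x))$ be its density.

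**Orders and covariate sequences.** An *order* is any listing $(X_1,\dots,X_k)$ of $\mathbf X$. We write $S\prec T$ if $S$ is listed before $T$. The order is *causal* if no treatment is an ancestor of an earlier one. A *covariate sequence* consists of pairwise disjoint, possibly empty sets $\mathbf Z_1,\dots,\mathbf Z_k$ of covariates. We define

$$
\mathbf P_j=\{X_1,\dots,X_j\},\qquad \mathbf L_j=\{X_j,\dots,X_k\},\qquad \mathbf C_j=\mathbf P_{j-1}\cup\mathbf Z_1\cup\dots\cup\mathbf Z_j .
$$

**Definition 1** (*Valid Order*). A covariate sequence is *valid* for an order if, in every model for $\mathcal G$ and for all $\mathbf x$ and $y$,

$$
f(y\mid \mathrm{do}(\mathbf x))=\int f(y\mid \mathbf x,\mathbf z)\prod_{j=1}^k f(\mathbf z_j\mid \mathbf z_{<j},\mathbf x_{<j})\,\mathrm d\mathbf z . \tag{1}
$$

An order is *valid* if it has a valid covariate sequence.

Since the sets may be empty, (1) includes ordinary adjustment and plans that set several treatments at the same stage.

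**Definition 2** (*Admissible Order; Pearl and Robins, 1995*). Let $\mathcal G^j$ be $\mathcal G$ without the directed edges out of $X_j$ and without the edges that have an arrowhead at one of $X_{j+1},\dots,X_k$. A causal order is *admissible* if there is a covariate sequence such that, for every $j$, the set $\mathbf Z_j$ contains no descendant of $\mathbf L_j$ and $\mathbf C_j$ m-separates $X_j$ from $Y$ in $\mathcal G^j$.

A plan is G-identifiable if it has an admissible order.

**Example 3** (*The Order Matters*). Consider treatments $S$ and $T$ and the edges $S\leftrightarrow B\leftrightarrow Y$, $B\to T$, $S\to Y$, and $T\to Y$. The order $(S,T)$ is admissible with the sequence $(\emptyset,\{B\})$. The order $(T,S)$ is also causal. Its first stage requires $B\in\mathbf Z_1$, which opens the path $S\leftrightarrow B\leftrightarrow Y$ at the second stage. A choice that meets the criterion at one stage can therefore lead to a dead end.

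## 3 Verifying an Order

We first characterize the valid covariate sequences. We then remove the choice of covariates, which leaves a condition on the order alone. The proofs for this section and the next are in Appendix B.

### 3.1 A Given Covariate Sequence

**Definition 4** (*Outcome Causes and Mediators*). Let $\mathbf D$ be the set of nodes with a directed path to $Y$ that contains no treatment. In particular, $Y\in\mathbf D$. For $\mathbf L\subseteq\mathbf X$, let $\mathbf M(\mathbf L)$ consist of $Y$ and all nodes of $\mathbf D$ that can be reached from $\mathbf L$ by a directed path whose nodes after the first lie in $\mathbf D$. Let $\mathcal G_{\mathbf L}$ be $\mathcal G$ without the directed edges from $\mathbf L$ into $\mathbf D$.

The graph $\mathcal G_{\mathbf X}$ is the proper back-door graph of van der Zander et al. (2019).

**Theorem 5** (*Complete Criterion for the g-Formula*). For any order, a covariate sequence is valid if and only if, for every $j$,

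(a) $\mathrm{An}(\mathbf C_j)\cap\mathbf M(\mathbf L_j)=\emptyset$, and

(b) $\mathbf C_j$ m-separates $X_j$ from $Y$ in $\mathcal G_{\mathbf L_j}$.

The closest earlier result is the criterion of Jung et al. (2024), which also combines a forbidden set with a separation at each stage. Theorem 5 allows orders that are not causal and covariates that descend from later treatments. This lets us rule out every formula of the form (1) in our reduction.

### 3.2 Choosing the Covariates

**Definition 6** (*Step Test*). For $T\in\mathbf P\subseteq\mathbf X$, let $\mathbf L=(\mathbf X\setminus\mathbf P)\cup\{T\}$ and

$$
\mathbf C(\mathbf P,T)=(\mathrm{An}(\mathbf P)\cup\mathbf D)\setminus(\mathbf L\cup\mathbf M(\mathbf L)).
$$

The pair $(\mathbf P,T)$ *passes* if $\mathrm{An}(\mathbf P)\cap\mathbf M(\mathbf L)=\emptyset$ and $\mathbf C(\mathbf P,T)$ m-separates $T$ from $Y$ in $\mathcal G_{\mathbf L}$.

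The test consists of a constant number of reachability computations and takes $O(n+m)$ time.

**Proposition 7** (*Orders Can Be Checked Step by Step*). An order is valid if and only if $(\mathbf P_j,X_j)$ passes for every $j$. In that case, there is a valid covariate sequence with $\mathbf C_j=\mathbf C(\mathbf P_j,X_j)$.

This extends the ancestor-based construction of Pearl and Robins (1995) to all orders. For causal orders, the test reduces to a condition on one district. Let $\mathbf K_j$ be the district of $X_j$ in $\mathcal G[\mathrm{An}(\mathbf P_j)\cup\mathbf D]$.

**Proposition 8** (*Valid Causal Orders Are Admissible*). For a causal order, the following are equivalent:

1. The order is valid.
2. The order is admissible.
3. For every $j$, the set $\mathbf K_j\cap\mathbf D$ contains neither $Y$ nor a descendant of $\mathbf L_j$.

The sequential back-door criterion thus loses no causal order. It can, however, miss g-formulas that list a treatment before one of its causes.

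**Example 9** (*A Valid Order Need Not Be Causal*). Consider treatments $S,T,U$ and the edges

$$
T\to A\to U,\quad U\leftrightarrow B\leftrightarrow Y,\quad B\to S\to W\to Y,\quad T\leftrightarrow W,\quad T\to Y,\quad U\to Y .
$$

No order is admissible, but $(U,S,T)$ is valid with the sequence $(\{A\},\{B\},\{W\})$; see Appendix C.

## 4 Hardness of Order Search

By Example 9, there are two distinct search problems. Both are hard.

**Theorem 10** (*Order Search Is NP-Complete*). Deciding whether an admissible order exists is NP-complete, and so is deciding whether a valid order exists. Both problems remain NP-complete when all of the following hold:

1. Every district has at most three nodes and at most one treatment.
2. Every treatment is a parent of $Y$, and no treatment is an ancestor of another.
3. The effect $f(y\mid\mathrm{do}(\mathbf x))$ is identifiable.

Under the exponential time hypothesis (ETH), neither problem can be solved in time $2^{o(k)}\,\mathrm{poly}(n)$.

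The reduction uses districts of the form $T\leftrightarrow B\leftrightarrow W$, where $W$ is a parent of $Y$ and $B$ is a parent of another treatment $T'$. If $T'\prec T$, then $B$ is an ancestor of the conditioning set at the stage of $T$, and so it connects $T$ to $W$. We must then adjust for $W$, which is allowed only after all treatments that cause $W$. The district therefore imposes the rule

$$
\text{if } T'\prec T,\text{ then every treatment that causes } W \text{ precedes } T .
$$

Conditional precedence rules of a similar kind make database serializability hard (Papadimitriou, 1979). We give a direct reduction from 3-SAT with three treatments per clause.

By property 3, the problem stays hard after the ID algorithm has succeeded. Unless NP = coNP, the absence of a g-formula does not even have certificates that can be checked in polynomial time.

## 5 Search Algorithms

We now give two algorithms whose running times are exponential only in a parameter of the graph. Appendix D contains the details.

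### 5.1 Few Treatments

The step test depends on which treatments came earlier, but not on how they were ordered. We can therefore use dynamic programming over subsets (Held and Karp, 1962).

**Proposition 11** (*Search over Subsets*). In time $O(2^k k(n+m))$, we can find a valid order or report that none exists. The same holds for admissible orders. If $w$ directed paths cover the treatments, the search for an admissible order takes time $O((k+1)^w k(n+m))$.

By Theorem 10, the exponent in $2^k$ is optimal up to a constant factor under ETH.

### 5.2 Few Bridges

**Definition 12** (*Bridges and Needs*). A *bridge* is a node in $\mathrm{An}(\mathbf X)\setminus(\mathbf X\cup\mathbf D)$ with at least two bidirected edges. Let $q$ be the number of bridges.

For a treatment or bridge $U$, consider the districts of $\mathcal G[\mathbf D]$ that are joined to $U$ by a bidirected edge. If one of them contains $Y$, let $\mathrm{Need}(U)=\mathbf X$. Otherwise, let $\mathrm{Need}(U)$ be the set of treatments that are ancestors of these districts.

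A bridge is thus a doubly confounded cause of the treatments that can affect the outcome only through them. The node $B$ in Example 3 is a bridge.

**Lemma 13** (*Admissibility as Precedence Rules*). A causal order is admissible if and only if, for every $j$, we have $\mathrm{Need}(X_j)\subseteq\mathbf P_{j-1}$ and $\mathrm{Need}(B)\subseteq\mathbf P_{j-1}$ for every bridge $B\in\mathbf K_j$.

Only the rules for bridges are conditional. Without them, the search is a topological sort.

**Corollary 14** (*No Bridges*). If $q=0$, we can find an admissible order or report that none exists in time $O(n+m)$. This applies whenever all districts have at most two nodes.

Together with Theorem 10, this places the threshold for hardness at districts of exactly three nodes.

In general, a bridge restricts the order during one interval. The interval starts with the first treatment that descends from the bridge and ends once the needs of the bridge are met. If we fix the relative positions of these $2q$ events, a greedy procedure can place all the treatments.

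**Theorem 15** (*Search over Bridges*). We can find an admissible order or report that none exists in time $(2q+1)^{2q}\,\mathrm{poly}(n)$.

Proposition 11 replaces the $k!$ orders of the treatments by $2^k$ subsets. No comparable saving is possible for the bridge events.

**Theorem 16** (*The Dependence on Bridges Is Optimal*). Under ETH, no algorithm decides whether an admissible order exists in time $2^{o(q\log q)}\,\mathrm{poly}(n)$.

## 6 Discussion

Identifiability by ordinary adjustment implies identifiability by a g-formula, which in turn implies identifiability. The first and the last property can be decided in polynomial time, while the one between them is NP-complete. For G-identifiability, the difficulty comes from bridges, which can be found in linear time. A practitioner can therefore bound the cost of an exact search in advance.

Our results concern static plans and one outcome without children. Theorem 10 and the $2^k$ algorithm cover all orders. Section 5.2 covers the causal orders of the original question, and we do not know whether its algorithms extend to orders such as the one in Example 9.

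## A Additional Preliminaries

**Separation.** An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *open* given $\mathbf C$ if all its colliders are ancestors of $\mathbf C$ and none of its other interior nodes lies in $\mathbf C$. Every node on an open path is an ancestor of an endpoint or of $\mathbf C$. Two nodes outside $\mathbf C$ are *m-separated* by $\mathbf C$ if no open path joins them. We can test this in $O(n+m)$ time by replacing each bidirected edge with a hidden parent and running Bayes-Ball (Shachter, 1998).

The *augmented graph* of a mixed graph joins two nodes if some path between them has only colliders in its interior. A set $\mathbf C$ m-separates $A$ from $B$ if and only if it separates them in the augmented graph of $\mathcal G[\mathrm{An}(\mathbf C\cup\{A,B\})]$ (Richardson, 2003).

**Standard facts.**

- **(F1)** m-separation implies conditional independence in linear Gaussian models (Spirtes et al., 1998) and in finite-state models, whether positive or not. In the finite case, the law of any set closed under parents factorizes over its districts, and hence over cliques of its augmented graph.
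- **(F2)** If $\mathbf C$ does not m-separate $A$ from $B$, then $\mathrm{Cov}(A,B\mid\mathbf C)\ne0$ in some linear Gaussian model for the graph (Spirtes et al., 1998).
- **(F3)** Let $\mathbf I\subseteq\mathbf C\subseteq\mathbf R\subseteq\mathbf V\setminus\{A,B\}$ and $\mathbf N=\mathrm{An}(\mathbf I\cup\{A,B\})$. If $\mathbf C$ m-separates $A$ from $B$, then so does $\mathbf N\cap\mathbf R$ (cf. van der Zander et al., 2019). Indeed, $\mathbf C\cap\mathbf N$ separates them in the augmented graph of $\mathcal G[\mathbf N]$, and so does its superset $\mathbf N\cap\mathbf R$.

**Consequences of ETH.** Under ETH, 3-SAT with $s$ clauses has no $2^{o(s)}$-time algorithm (Impagliazzo et al., 2001). The problem $r\times r$ Clique asks whether a graph on $[r]\times[r]$ has a clique of the form $\{(i,\rho(i)):i\in[r]\}$ for some map $\rho:[r]\to[r]$. Under ETH, it has no $2^{o(r\log r)}$-time algorithm (Lokshtanov et al., 2018).

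## B Proofs

We write $\mathbf M_j=\mathbf M(\mathbf L_j)$ and use three observations.

- **(O1)** The parents of a node in $\mathbf D$ lie in $\mathbf D\cup\mathbf X$. The parents of a node in $\mathbf D\setminus\mathbf M_j$ lie in $(\mathbf D\setminus\mathbf M_j)\cup\mathbf P_{j-1}$.
- **(O2)** $\mathbf M_j=\bigcup_{i\ge j}\mathbf M(\{X_i\})$.
- **(O3)** If condition (a) holds for all $j$, then $\mathrm{An}(\mathbf C_j\cup\{X_j\})\cap\mathbf M_j=\emptyset$ for all $j$.

The first two follow from Definition 4. For (O3), suppose that $X_j$ descends from a node of $\mathbf M(\{X_i\})$ with $i\ge j$. This node is not $Y$, so it is a proper descendant of $X_i$. The case $i=j$ gives a directed cycle. If $i>j$, then $X_j\in\mathbf C_i$, which contradicts (a) at stage $i$.

### Proof of Theorem 5 (Complete Criterion for the g-Formula)

*Sufficiency.* Fix $\mathbf x$ and $j$. Modify the model by substituting the constants $\mathbf x$ for all treatment arguments in the equations of the nodes in $\mathbf M_j$. Let $Y'$ be the resulting outcome.

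All children of $\mathbf L_j$ in $\mathbf D$ belong to $\mathbf M_j$, so the modified equations use only edges of $\mathcal G_{\mathbf L_j}$. By (O3), the variables $\mathbf C_j$ and $X_j$ are unchanged. Condition (b) and (F1) show that $Y'$ is independent of $X_j$ given $\mathbf C_j$.

On the event $\mathbf X_{<j}=\mathbf x_{<j}$, every node of $\mathbf D$ has the same value in the modified model as under $\mathrm{do}(\mathbf x)$. This follows from (O1) by induction along a topological order of $\mathbf D$. In a linear model, the same induction shows that $Y^{\mathbf x}-Y'$ is linear in $\mathbf X_{<j}-\mathbf x_{<j}$. In both cases, the conditional densities of $Y^{\mathbf x}$ satisfy

$$
f_{Y^{\mathbf x}}(y\mid\mathbf z_{\le j},\mathbf x_{<j})=f_{Y^{\mathbf x}}(y\mid\mathbf z_{\le j},\mathbf x_{\le j}). \tag{2}
$$

We now follow the usual derivation (Robins, 1986). Starting from the density of $Y^{\mathbf x}$, we condition on $\mathbf Z_1$, apply (2), condition on $\mathbf Z_2$, and so on. This gives (1) with $f_{Y^{\mathbf x}}(y\mid\mathbf x,\mathbf z)$ as its first factor. That factor equals $f(y\mid\mathbf x,\mathbf z)$, since $Y^{\mathbf x}=Y$ when $\mathbf X=\mathbf x$. In a linear model this holds for the conditional densities because $Y^{\mathbf x}-Y$ is linear in $\mathbf X-\mathbf x$.

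*Necessity.* Suppose the sequence is valid, and consider any centered linear Gaussian model. Let $\tau_i$ be the sum of the coefficient products over all directed paths from $X_i$ to $Y$ that contain no other treatment. With $R=Y-\sum_i\tau_iX_i$, we have $Y^{\mathbf x}=R+\sum_i\tau_ix_i$. Taking means in (1) gives

$$
\int \mathbb E[R\mid\mathbf x,\mathbf z]\prod_{i=1}^k f(\mathbf z_i\mid\mathbf z_{<i},\mathbf x_{<i})\,\mathrm d\mathbf z=0\qquad\text{for all }\mathbf x. \tag{3}
$$

We claim that

$$
\mathrm{Cov}(R,X_j\mid\mathbf C_j)=0\qquad\text{for all }j. \tag{4}
$$

We argue downwards from $j=k$. Suppose that integrating out $\mathbf z_{j+1},\dots,\mathbf z_k$ in (3) leaves $\mathbb E[R\mid\mathbf c_j,x_j]$ in place of the first factor, as is true for $j=k$. This conditional mean is $\beta x_j$ plus a linear function of $\mathbf c_j$. The remaining densities do not involve $x_j$ and integrate to one. Hence (3) forces $\beta=0$, which is (4) at stage $j$. The conditional mean therefore equals $\mathbb E[R\mid\mathbf c_j]$. For $j>1$, integrating out $\mathbf z_j$ turns it into $\mathbb E[R\mid\mathbf c_{j-1},x_{j-1}]$, which continues the induction.

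Suppose (b) fails at stage $j$. By (F2), some linear Gaussian model for $\mathcal G_{\mathbf L_j}$ has $\mathrm{Cov}(Y,X_j\mid\mathbf C_j)\neq0$. It is also a model for $\mathcal G$, and it has $\tau_i=0$ for $i\ge j$. Thus $R-Y$ is a function of $\mathbf C_j$, which contradicts (4).

Suppose (a) fails. The sets $\mathbf C_i$ increase, so by (O2) there is a stage $i$ at which $T=X_i$ has a child $W\in\mathbf D\cap\mathrm{An}(\mathbf C_i)$. Let $\pi$ be a directed path $T\to W\to\dots\to Y$ whose nodes after $T$ lie in $\mathbf D$. We use independent standard normal errors, coefficient one on the edges named below, and coefficient zero on all other edges. In both of the following cases, $R=Y-T$.

If $\pi$ meets $\mathbf C_i$, use the edges of $\pi$. Then $\mathrm{Cov}(Y,T\mid\mathbf C_i)=0$, and so $\mathrm{Cov}(R,T\mid\mathbf C_i)=-\mathrm{Var}(T\mid\mathbf C_i)<0$.

Otherwise, use the edges of $\pi$ and of a shortest directed path from $\pi\setminus\{T\}$ to $\mathbf C_i$. This second path meets $\pi$ only at its start and $\mathbf C_i$ only at its endpoint $C$. All other nodes of $\mathbf C_i$ are isolated in the model. The variable $R$ is the sum of the errors on $\pi\setminus\{T\}$, so $\mathrm{Cov}(R,T)=0$, $\mathrm{Cov}(R,C)\ge1$, and $\mathrm{Cov}(T,C)=1$. Therefore

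$$
\mathrm{Cov}(R,T\mid\mathbf C_i)=-\mathrm{Cov}(R,C)/\mathrm{Var}(C)<0 .
$$

Both cases contradict (4). ∎

### Proof of Proposition 7 (Orders Can Be Checked Step by Step)

Suppose some sequence satisfies (a) and (b). By (O3), $\mathrm{An}(\mathbf P_j)\cap\mathbf M_j=\emptyset$. Every edge deleted in $\mathcal G_{\mathbf L_j}$ ends in $\mathbf M_j$, so no directed path into $\mathbf P_j$ is lost. Together with (O1), this shows that the ancestors of $\mathbf P_j\cup\{Y\}$ in $\mathcal G_{\mathbf L_j}$ are exactly $\mathrm{An}(\mathbf P_j)\cup\mathbf D$. Apply (F3) in that graph with $\mathbf I=\mathbf P_{j-1}$ and $\mathbf R=\mathbf V\setminus(\mathbf L_j\cup\mathbf M_j)$. The resulting separator is $\mathbf C(\mathbf P_j,X_j)$, so the step passes.

Conversely, suppose all steps pass. The sets $\mathbf C(\mathbf P_j,X_j)$ increase with $j$, exclude $Y$, and contain exactly the treatments $\mathbf P_{j-1}$. They therefore arise from a covariate sequence, and this sequence satisfies (b). The set $\mathrm{An}(\mathbf P_j)\cup(\mathbf D\setminus\mathbf M_j)$ contains $\mathbf C(\mathbf P_j,X_j)$, is closed under parents by (O1), and is disjoint from $\mathbf M_j$. Hence (a) holds as well. ∎

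### Proof of Proposition 8 (Valid Causal Orders Are Admissible)

Fix $j$, and let $T=X_j$, $\mathbf A=\mathrm{An}(\mathbf P_j)\cup\mathbf D$, and $\mathbf C=\mathbf C(\mathbf P_j,T)$. Since the order is causal,

$$
\mathrm{An}(\mathbf P_j)\cap\mathrm{De}(\mathbf L_j)=\{T\},\qquad \mathbf M_j=\{Y\}\cup(\mathbf D\cap\mathrm{De}(\mathbf L_j)).
$$

For the second identity, note that the last treatment on a directed path from $\mathbf L_j$ to $\mathbf D$ again lies in $\mathbf L_j$. It follows that the first part of the step test holds, that $\mathbf C=\mathbf A\setminus(\mathbf M_j\cup\{T\})$, and that $\mathbf C$ contains no descendant of $\mathbf L_j$. By (O1), $\mathbf C\cup\{T\}$ is closed under parents.

By Proposition 7, statement 1 says that $\mathbf C$ m-separates $T$ from $Y$ in $\mathcal G_{\mathbf L_j}$ for every $j$.

Statement 2 says the same for $\mathcal G^j$. If these separations hold, the sets $\mathbf C$ define a sequence as in Definition 2. Conversely, the ancestors of $\mathbf P_j\cup\{Y\}$ in $\mathcal G^j$ consist of $\mathbf A$ and possibly some later treatments. Thus (F3), with $\mathbf I=\mathbf P_{j-1}$ and $\mathbf R=\mathbf V\setminus(\mathrm{De}(\mathbf L_j)\cup\{Y\})$, turns any separator allowed by Definition 2 into $\mathbf C$.

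Statement 3 says that $\mathbf K_j\cap\mathbf M_j=\emptyset$. It therefore suffices to show, in each of the two graphs, that there is an open path from $T$ to $Y$ given $\mathbf C$ if and only if $\mathbf K_j$ meets $\mathbf M_j$.

Suppose $\mathbf K_j$ meets $\mathbf M_j$. Follow a bidirected path in $\mathbf A$ from $T$ to its first node in $\mathbf M_j$, and then a directed path within $\mathbf M_j$ to $Y$. This path is present in both graphs. Its colliders lie in $\mathbf C$ and its other nodes do not, so it is open.

Conversely, take an open path, and let $W$ be its first node outside $\mathbf C\cup\{T\}$. The edge that reaches $W$ has an arrowhead at $W$, because $\mathbf C\cup\{T\}$ is closed under parents. The node $W$ is an ancestor of $\mathbf P_j\cup\{Y\}$ in the graph under consideration. It is not a later treatment: these are not such ancestors in $\mathcal G_{\mathbf L_j}$, and they have no arrowheads in $\mathcal G^j$. Hence $W\in\mathbf M_j$.

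The nodes between $T$ and $W$ lie in $\mathbf C$ and are therefore colliders. In neither graph does $T$ have a child in $\mathbf C\cup\mathbf M_j$. All edges from $T$ to $W$ are thus bidirected, and $W\in\mathbf K_j$. ∎

### Proof of Theorem 10 (Order Search Is NP-Complete)

By Propositions 7 and 8, we can check an order in time $O(k(n+m))$. Both problems are therefore in NP.

*Construction.* Consider a 3-CNF formula with $s$ clauses, each on three distinct variables. Arrange the three literal occurrences of each clause in a cycle, and let $o^+$ be the successor of occurrence $o$. Let $N(o)$ be the set of occurrences of the literal complementary to $o$. Note that $o,o^+\notin N(o)$.

For each $o$, create a treatment $T_o$ and covariates $B_o$ and $W_o$, with edges

$$
T_o\leftrightarrow B_o\leftrightarrow W_o,\qquad B_o\to T_{o^+},\qquad T_o\to Y,\qquad W_o\to Y,\qquad T_{o'}\to W_o\ \text{ for } o'\in N(o).
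$$

The graph is acyclic, has $k=3s$ treatments, and satisfies properties 1 and 2. Every order is causal, so validity and admissibility coincide by Proposition 8.

*The rule at each treatment.* The set $\mathbf D$ consists of $Y$ and the nodes $W_o$. Let $T_o=X_j$. If $T_o\prec T_{o^+}$, then $B_o\notin\mathrm{An}(\mathbf P_j)$ and $\mathbf K_j=\{T_o\}$. Otherwise, $\mathbf K_j=\{T_o,B_o,W_o\}$. By Proposition 8, the order is admissible if and only if, for all $o$,

$$
T_{o^+}\prec T_o\quad\Longrightarrow\quad T_{o'}\prec T_o\ \text{ for all }o'\in N(o). \tag{5}
$$

*From an order to an assignment.* In each clause, select the occurrence whose treatment is listed last. It satisfies the premise of (5). If two selected occurrences were complementary, each of their treatments would precede the other. We can therefore make all selected literals true.

*From an assignment to an order.* Select one true occurrence $o$ in each clause. List first all the corresponding treatments $T_{o^+}$, then all $T_{o^{++}}$, and then all $T_o$. An unselected occurrence precedes its successor, so its premise in (5) is false. For a selected occurrence, all complementary occurrences are false. They are thus unselected and listed earlier. Hence (5) holds.

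*Identifiability.* The treatments indexed by $N(o)$ are functions of their own errors and of errors $\varepsilon_{B_{\tilde o}}$ with $\tilde o\ne o$, because $o^+\notin N(o)$. They are therefore jointly independent of $\varepsilon_{W_o}$. The errors $\varepsilon_{W_o}$ are mutually independent, and $\varepsilon_Y$ is independent of all other errors. It follows that

$$
f(y\mid\mathrm{do}(\mathbf x))=\int f(y\mid\mathbf x,\mathbf w)\prod_o f(w_o\mid\mathbf x_{N(o)})\,\mathrm d\mathbf w ,
$$

whether or not the 3-CNF formula is satisfiable. This proves property 3.

Finally, a $2^{o(k)}\,\mathrm{poly}(n)$ algorithm would solve 3-SAT in time $2^{o(s)}$, contradicting ETH. ∎

## C Additional Examples and Results

**Details for Example 9.** Here $\mathbf D=\{W,Y\}$. A causal order has $T\prec U$. By Proposition 8, the edge $T\leftrightarrow W$ forces $S\prec T$. At the stage of $U$, the node $B$ is then an ancestor of an earlier treatment, so the district of $U$ contains $Y$. Hence no order is admissible.

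For the order $(U,S,T)$, we have $\mathbf M_1=\mathbf M_2=\{W,Y\}$ and $\mathbf M_3=\{Y\}$. The covariate $W$ enters only at the third stage, so (a) holds. We check (b) at each stage.

1. The two paths from $U$ to $Y$ are $U\leftarrow A\leftarrow T\leftrightarrow W\to Y$ and $U\leftrightarrow B\leftrightarrow Y$. Given $\{A\}$, they are blocked at $A$ and at $B$, respectively.
2. Every path from $S$ starts with $S\leftarrow B$ and is blocked at $B$.
3. Every path from $T$ starts with $T\to A\to U$, with $T\leftrightarrow W\to Y$, or with $T\leftrightarrow W\leftarrow S$. It is blocked at $A$, $W$, or $S$, respectively.

## D Algorithm Development

### D.1 Search over Subsets

*Proof of Proposition 11.* Form a directed graph on the subsets of $\mathbf X$, with an edge from $\mathbf P\setminus\{T\}$ to $\mathbf P$ whenever $(\mathbf P,T)$ passes. By Proposition 7, the valid orders correspond to the paths from $\emptyset$ to $\mathbf X$. A breadth-first search performs at most $k$ step tests per visited subset.

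By Proposition 8, we obtain the admissible orders if we visit only subsets with $\mathrm{An}(\mathbf P)\cap\mathbf X=\mathbf P$. Such a subset meets the treatments on any directed path in an initial segment. If $w$ directed paths cover $\mathbf X$, there are at most $(k+1)^w$ such subsets. ∎

### D.2 Precedence Rules

*Proof of Lemma 13.* The set $\mathbf K_j\cap\mathbf D$ is a union of districts of $\mathcal G[\mathbf D]$. By Proposition 8, admissibility means that, for every $j$, each of these districts excludes $Y$ and has all its treatment ancestors in $\mathbf P_{j-1}$. Every district of $\mathcal G[\mathbf D]$ that is joined to a node of $\mathbf K_j$ by a bidirected edge lies in $\mathbf K_j$. The stated conditions are therefore necessary.

Conversely, assume the conditions, and let $\mathbf S\subseteq\mathbf K_j$ be a district of $\mathcal G[\mathbf D]$. Take a shortest bidirected path in $\mathbf K_j$ from $X_j$ to $\mathbf S$, and let $U$ be its last node before $\mathbf S$. Then $U\notin\mathbf D$. Either $U$ is a treatment in $\mathbf P_j$, or it is an interior covariate of the path and hence a bridge. In both cases, $\mathrm{Need}(U)\subseteq\mathbf P_{j-1}\neq\mathbf X$. Thus $Y\notin\mathbf S$, and all treatment ancestors of $\mathbf S$ lie in $\mathbf P_{j-1}$. ∎

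For treatments $S$ and $T$, we write $S\lhd T$ if $S$ is a proper ancestor of $T$ or $S\in\mathrm{Need}(T)$. Every admissible order extends $\lhd$.

*Proof of Corollary 14.* Without bridges, the admissible orders are exactly the orders that extend $\lhd$. We reject if a treatment has a bidirected edge to the district of $Y$ in $\mathcal G[\mathbf D]$.

Otherwise, take the directed part of $\mathcal G$ and add one node for each district $\mathbf S$ of $\mathcal G[\mathbf D]$. Give this node an edge from each member of $\mathbf S$ and an edge to each treatment that has a bidirected edge to $\mathbf S$. We can build this graph in time $O(n+m)$. Its directed paths between treatments generate the transitive closure of $\lhd$, and each of its cycles contains a treatment. A topological sort therefore finds an admissible order if there is one. Finally, a bridge lies in a district with at least three nodes. ∎

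### D.3 Search over Bridges

*Proof of Theorem 15.* We reject if $\lhd$ has a cycle or a loop. Otherwise, we fix an order that extends $\lhd$ and use it to break ties.

Let $\mathbf Q$ be the set of bridges. A *guess* is a pair of maps $a,b:\mathbf Q\to\{0,\dots,2q\}$. A *schedule* for this guess is a map $\phi:\mathbf X\to\{0,\dots,2q\}$ such that, for all treatments $T,T'$ and all bridges $B$:

- **(S1)** If $T\lhd T'$, then $\phi(T)\le\phi(T')$.
- **(S2)** If $T\in\mathrm{Need}(B)$, then $\phi(T)<b(B)$.
- **(S3)** If a bidirected path joins $T$ to $B$ within
$$\mathbf D\cup\{S\in\mathbf X:\phi(S)\le\phi(T)\}\cup\{B'\in\mathbf Q:a(B')\le\phi(T)\},$$
then $b(B)\le\phi(T)$.
- **(S4)** If $B\in\mathrm{An}(T)$, then $a(B)\le\phi(T)$.

*A schedule gives an admissible order.* Sort the treatments by $\phi$ and break ties as fixed above. By (S1), the resulting order extends $\lhd$.

Let $B\in\mathbf K_j$ be a bridge, and take a bidirected path from $X_j$ to $B$ in $\mathbf K_j$. Each of its nodes lies in $\mathbf D$, lies in $\mathbf P_j$, or is a bridge in $\mathrm{An}(\mathbf P_j)$. By (S4), the path lies in the set in (S3) for $T=X_j$. Hence $b(B)\le\phi(X_j)$, and (S2) gives $\mathrm{Need}(B)\subseteq\mathbf P_{j-1}$. The order is admissible by Lemma 13.

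*An admissible order gives a schedule for some guess.* For each bridge, let

$$
\alpha(B)=\min\{j:B\in\mathrm{An}(\mathbf P_j)\},\qquad \beta(B)=\min\{j\in[k+1]:\mathrm{Need}(B)\subseteq\mathbf P_{j-1}\}.
$$

Let $E$ be the set of these at most $2q$ numbers, and let $\mathrm{rk}(j)=|\{e\in E:e\le j\}|$. For $e\in E$, we have $\mathrm{rk}(e)\le\mathrm{rk}(j)$ if and only if $e\le j$. Set $a=\mathrm{rk}\circ\alpha$, $b=\mathrm{rk}\circ\beta$, and $\phi(X_j)=\mathrm{rk}(j)$. Conditions (S1), (S2), and (S4) follow directly.

For (S3), let $X_j$ be the treatment on the given path that is listed last. Then $\phi(X_j)=\phi(T)$. All treatments on the path lie in $\mathbf P_j$, and every bridge $B'$ on it has $\alpha(B')\le j$. Thus $B\in\mathbf K_j$. Lemma 13 gives $\beta(B)\le j$, so $b(B)\le\phi(T)$.

*Finding a schedule for a given guess.* We use the standard propagation method for constraints that are closed under pointwise maxima (Jeavons and Cooper, 1995). Start with $\phi\equiv2q$. While some treatment violates (S1), (S2), or (S3) in the role of $T$, decrease $\phi(T)$ by one. Discard the guess if a value becomes negative.

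Every schedule $\phi^*$ satisfies $\phi^*\le\phi$ throughout. To see this, suppose that $\phi^*\le\phi$ and that $\phi^*(T)=\phi(T)$ for the treatment being decreased. A violation of (S1) carries over to $\phi^*$, because $\phi^*(T')\le\phi(T')$. A violation of (S2) carries over unchanged. A violation of (S3) carries over, because the set in (S3) can only be larger under $\phi^*$. Each case contradicts that $\phi^*$ is a schedule.

The loop ends after at most $k(2q+1)$ decreases, each of which takes polynomial time. If the guess was not discarded, then $\phi$ satisfies (S1)–(S3). If it also satisfies (S4), it is a schedule. If it violates (S4), then so does every map below it, and no schedule exists. Trying all $(2q+1)^{2q}$ guesses proves the theorem. ∎

### D.4 The Lower Bound for Bridges

*Proof of Theorem 16.* We reduce from $r\times r$ Clique and use at most $6r$ bridges.

*Windows.* A *window* is a pair $(E,F)$ of distinct treatments. For each window that we use, we add two covariates $B$ and $W$ with edges $B\to E$, $B\leftrightarrow W$, and $F\to W\to Y$. We make another treatment $T$ *avoid* this window by adding $T\leftrightarrow B$. Many treatments may avoid the same window, but each treatment avoids at most one. All remaining edges are directed edges between treatments.

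In such a graph, $\mathbf D$ consists of $Y$ and the nodes $W$. Treatments have empty needs, and each window contributes at most one bridge $B$, whose needs are $F$ and its treatment ancestors. Consider a causal order in which $T=X_j$ avoids $(E,F)$. The district $\mathbf K_j$ contains $B$ if and only if $E\prec T$, and it contains no other bridge. By Lemma 13, a causal order is admissible if and only if

$$
E\prec T\ \Longrightarrow\ F\prec T\qquad\text{whenever $T$ avoids $(E,F)$.} \tag{6}
$$

*Markers and selectors.* Create treatments $H_0\to H_1\to\dots\to H_{2r+1}$, which we call markers. For each row $i\in[r]$ and offset $d\in\{0,r+1\}$, create treatments $E_{i,d}$ and $F_{i,d}$ with edges

$$
E_{i,d}\to H_{d+r-1},\qquad H_{d+1}\to F_{i,d}.
$$

For $a=2,\dots,r$, also create a treatment $S_{i,d,a}$ with $E_{i,d}\to S_{i,d,a}\to F_{i,d}$, and let it avoid $(H_{d+a-2},H_{d+a})$. We say that $(i,d)$ *selects* $a\in[r]$ if

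$$
E_{i,d}\prec H_{d+a-1}\quad\text{and}\quad H_{d+a}\prec F_{i,d}.
$$

*Conflicts.* Call $(i,a,j,b)\in[r]^4$ a *conflict* if either $i=j$ and $a\ne b$, or $i\neq j$ and the vertices $(i,a)$ and $(j,b)$ are not adjacent. For each conflict, create four treatments with edges

$$
H_{a-1}\to T_1\to T_2\to T_3\to T_4\to H_{r+1+b}.
$$

Let them avoid, respectively, the windows

$$
(E_{i,0},F_{i,0}),\qquad (H_a,H_{r+1}),\qquad (H_r,H_{r+b}),\qquad (E_{j,r+1},F_{j,r+1}).
$$

The graph is acyclic. Indeed, the nodes $E_{i,d}$ have no treatment parents, the nodes $F_{i,d}$ have no treatment children, and each conflict chain leads to a marker with a higher index. The graph has $O(r^4)$ nodes. It uses at most $2r+2(r-1)+2r$ windows, so $q\le6r$.

*From an order to a clique.* In an admissible order, each pair $(i,d)$ selects some value. To see this, take the smallest $a\in[r]$ with $E_{i,d}\prec H_{d+a-1}$. If $a=1$, the edge $H_{d+1}\to F_{i,d}$ shows that $a$ is selected. Otherwise, $H_{d+a-2}\prec E_{i,d}\prec S_{i,d,a}$, and (6) gives $H_{d+a}\prec S_{i,d,a}\prec F_{i,d}$.

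Suppose that $(i,0)$ selects $a$ and $(j,r+1)$ selects $b$, where $(i,a,j,b)$ is a conflict. We apply (6) along its chain:

1. $E_{i,0}\prec H_{a-1}\prec T_1$ gives $H_a\prec F_{i,0}\prec T_1$.
2. $H_a\prec T_2$ gives $H_{r+1}\prec T_2$.
3. $H_r\prec T_3$ gives $H_{r+b}\prec T_3$.
4. $E_{j,r+1}\prec H_{r+b}\prec T_4$ gives $H_{r+1+b}\prec F_{j,r+1}\prec T_4$.

This contradicts the edge $T_4\to H_{r+1+b}$. Now choose selected values $\rho(i)$ for $(i,0)$ and $\rho'(i)$ for $(i,r+1)$. The conflicts with $i=j$ force $\rho=\rho'$. The other conflicts force the vertices $(i,\rho(i))$ to form a clique.

*From a clique to an order.* Let $\rho$ describe a clique, and list the markers by index. Each marker gets one zone immediately before it and one immediately after it. Between the zone after $H_{g-1}$ and the zone before $H_g$ lies *middle zone* $g$. Within each zone, we respect the directed edges.

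Place $E_{i,d}$ and all $S_{i,d,a}$ with $a>\rho(i)$ in the zone before $H_{d+\rho(i)-1}$. These treatments $S_{i,d,a}$ precede the start of their window. Place $F_{i,d}$ and all $S_{i,d,a}$ with $a\le\rho(i)$ in the zone after $H_{d+\rho(i)}$. These treatments $S_{i,d,a}$ follow the end of their window. The only middle zone between $E_{i,d}$ and $F_{i,d}$ is zone $d+\rho(i)$.

For each conflict $(i,a,j,b)$, we have $a\ne\rho(i)$ or $b\ne\rho(j)$. In the first case, place its four treatments in middle zone $a$, where they precede $H_a$ and $H_r$. In the second case, place them in middle zone $r+1+b$, where they follow $H_{r+1}$ and $H_{r+b}$. In both cases, they lie outside the windows $(E_{i,0},F_{i,0})$ and $(E_{j,r+1},F_{j,r+1})$. The resulting order respects all directed edges between treatments and satisfies (6), so it is admissible.

An algorithm with running time $2^{o(q\log q)}\,\mathrm{poly}(n)$ would therefore solve $r\times r$ Clique in time $2^{o(r\log r)}$, contradicting ETH. ∎
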